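# The Sharp Sparsity Threshold for Identifying Sums of Time-Frequency Shifts

Claude

*Autonomous unpublished manuscript*

*We determine how many time-frequency shifts an $n\times n$ matrix may contain if Basis Pursuit is to identify it from its action on one vector. With a random unimodular test vector, any fixed matrix with at most $(1-\varepsilon)n/\log n$ terms is recovered with probability tending to one, whatever the positions and values of its coefficients. The Alltop vector attains the same bound for random positions and phases. With $(1+\varepsilon)n/\log n$ random terms, recovery fails for both vectors.*

## 1 Introduction

A wireless channel or a radar scene acts on a transmitted signal through a small number of delays and Doppler shifts. Identifying the channel means finding these shifts and their weights from the response to a known signal [11, 16]. Pfander, Rauhut and Tanner [16] treated this task as a sparse recovery problem with $n$ equations and $n^2$ unknowns. They proved recovery guarantees for Basis Pursuit and, on numerical evidence, conjectured a phase transition at sparsity $k=n/(2\log n)$.

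We prove that the transition occurs at $k=n/\log n$. For the random test signal, recovery below this value requires no assumption on the channel other than sparsity.

The factor two has a simple explanation. The usual proofs construct a dual vector whose entries outside the support behave like complex Gaussians of variance $k/n$, and they require all of these roughly $n^2$ entries to have modulus below one. This stops at $k=n/(2\log n)$. Up to $k=(1-\varepsilon)n/\log n$, however, only $n^{1-c}$ entries are too large, and we show that so few violations do no harm.

Section 2 reviews earlier work and states the results. Section 3 collects known tools. Section 4 proves estimates for random matrices and quadratic forms that do not use the time-frequency structure. Section 5 applies them to time-frequency shifts and proves the main theorems.

## 2 Main results and context

For $\lambda=(p,\ell)\in\mathbb Z_n^2$, the time-frequency shift $\pi(\lambda)$ acts on $\mathbb C^n$ by $(\pi(\lambda)h)_q=e^{2\pi i\ell q/n}h_{q+p}$. The matrix to be identified is
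$$\Gamma_x=\sum_\lambda x_\lambda\pi(\lambda),$$
where $x$ is $k$-sparse, that is, has at most $k$ nonzero entries. Given a unit vector $h$, called the window, let $A=A(h)$ be the $n\times n^2$ matrix with columns $a_\lambda=\pi(\lambda)h$. Then $\Gamma_xh=Ax$. We say that Basis Pursuit *recovers* $\Gamma_x$ if $x$ is the unique solution of
$$\min\|x'\|_1\quad\text{subject to}\quad Ax'=\Gamma_xh. \tag{1}$$

We consider the two windows of [16],
$$h^A_q=n^{-1/2}e^{2\pi iq^3/n},\qquad h^R_q=n^{-1/2}\omega_q .$$
Here $\omega$ is a *Steinhaus vector*: its entries are independent and uniform on the unit circle $\mathbb T$. The coherence of a window is $\mu=\max_{\lambda\ne\nu}|\langle a_\lambda,a_\nu\rangle|$. The Alltop window $h^A$ has $\mu=n^{-1/2}$ for primes $n\ge5$ [1, 18].

**Definition 2.1.** A *random $k$-sparse vector* has a uniformly distributed support of size $k$ and independent uniform phases on it, all independent of the window. Its nonzero moduli are arbitrary.

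Logarithms are natural. "With high probability" means with probability at least $1-o(1)$ as $n\to\infty$, where the $o(1)$ depends only on $n$ and on the fixed parameter $\varepsilon$.

### 2.1 Earlier results

The main theorem of [16], Theorem 2.5 there, builds on work of Tropp [19]. It gives recovery of random $k$-sparse vectors for $k\le cn/\log n$ with $h^A$ and for $k\le cn/\log^2n$ with $h^R$, where $c$ is a small constant.

The closest later result is due to Pfander and Rauhut [15, Theorem 2.3]. They removed the randomness of $x$ for $h^R$ and reached the order $n/\log n$. Their explicit condition requires $k\le n/(547\log n)$. Krahmer, Mendelson and Rauhut [12] proved that one draw of $h^R$ recovers all $k$-sparse vectors simultaneously if $n\ge Ck\log^2k\log^2n$.

The value conjectured in [16] is the threshold for real Gaussian $n\times n^2$ matrices [8]. For complex Gaussian matrices, the analysis of Maleki, Anitori, Yang and Baraniuk [13] predicts twice the real threshold under strong undersampling. Recently Chen, Zhang, Ji, Dong and Liu [6] established the Gaussian threshold for many structured matrices. Their theorem assumes random signals and a ratio of rows to columns with a positive limit. Here that ratio is $1/n$.

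### 2.2 The sharp threshold

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$ and let*
$$k\le(1-\varepsilon)\frac n{\log n}.$$

*(a) Let $x$ be any fixed $k$-sparse vector. With high probability, Basis Pursuit recovers $\Gamma_x$ from $\Gamma_xh^R$.*

*(b) Let $n$ be prime and let $x$ be a random $k$-sparse vector. With high probability, Basis Pursuit recovers $\Gamma_x$ from $\Gamma_xh^A$.*

Neither bound can be improved.

**Theorem 2.3.** *Fix $\varepsilon\in(0,1)$, let $k\ge(1+\varepsilon)n/\log n$, and let $x$ be a random $k$-sparse vector. For any window with coherence $\mu\le(\log n)^{-3}$, with high probability $x$ is not a solution of (1). In particular, this conclusion holds for $h^A$ with $n$ prime and for $h^R$.*

**Corollary 2.4.** *For fixed $c>0$,*
$$\lim_{n\to\infty}\ \inf_{|\operatorname{supp}x|\le cn/\log n}\mathbb P\big(\text{Basis Pursuit recovers }\Gamma_x\text{ from }\Gamma_xh^R\big)=\begin{cases}1,&c<1,\\0,&c>1.\end{cases}$$

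Thus, to leading order, the worst fixed channel is no harder to identify than a typical one. Recovery in Theorem 2.2(a) is also stable under noise, see Remark 5.5.

These statements are asymptotic, and our failure probabilities decay slowly. For small multiples of $n/\log n$, the probability bound of [15] is stronger. We make no claim about recovering all $k$-sparse vectors with one window.

## 3 Tools in sparse signal recovery and probability

Throughout, $L=\log n$, $N=n^2$, and $n$ is sufficiently large. The constants $c,C>0$ may change from line to line. They depend at most on parameters that have been fixed, such as $\varepsilon$ and $\delta$. We write $\langle u,v\rangle=v^*u$. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. A set used as a subscript selects entries of a vector or columns of a matrix.

### 3.1 Dual vectors

We use an inexact dual vector, as do Gross [10] and Candès and Plan [3].

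**Lemma 3.1.** *Let $\Lambda\supset\operatorname{supp}x$, and let $\sigma\in\mathbb T^\Lambda$ agree with the phases of $x$ on its support. Suppose that $A_\Lambda$ is injective and that, for some $y$ and some $\delta>0$, we have $A^*y=z+e$ with*
$$z_\Lambda=\sigma,\qquad\|z_{\Lambda^c}\|_\infty\le1-2\delta,\qquad|\langle v,e\rangle|\le\delta\|v_{\Lambda^c}\|_1\quad(v\in\ker A).$$
*Then $x$ is the unique solution of (1).*

*Proof.* Let $0\ne v\in\ker A$. Then $v_{\Lambda^c}\neq0$, and $\langle v,z+e\rangle=0$ gives $|\langle v_\Lambda,\sigma\rangle|\le(1-\delta)\|v_{\Lambda^c}\|_1$. Hence
$$\|x+v\|_1\ge\|x\|_1+\operatorname{Re}\langle v_\Lambda,\sigma\rangle+\|v_{\Lambda^c}\|_1>\|x\|_1.\qquad\square$$

### 3.2 Probabilistic inequalities

Below, $\omega$ is a Steinhaus vector, $\xi$ is a Rademacher or Steinhaus vector, and $\xi'$ is an independent copy of $\xi$.

**(P1) Steinhaus sums** (see [9, Chapter 8]). For $j\in\mathbb N$ and $t>0$,
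$$\mathbb E|\langle w,\omega\rangle|^{2j}\le j!\,\|w\|_2^{2j},\qquad\mathbb P(\operatorname{Re}\langle w,\omega\rangle\ge t)\le e^{-t^2/\|w\|_2^2}.$$

**(P2) Hypercontractivity** [21]. A polynomial $f$ of degree at most $d$ in $\omega,\bar\omega$ satisfies $\|f\|_{L^p}\le p^{d/2}\|f\|_{L^2}$ for $p\ge2$. For quadratic forms, orthogonality of monomials gives $\mathbb E|\omega^*Q\omega|^2\le|\operatorname{tr}Q|^2+\|Q\|_F^2$.

**(P3) Decoupling** (see [9, Chapter 8]). For vectors $v_{qr}$ in a normed space and $p\ge1$,
$$\mathbb E\Big\|\sum_{q\ne r}\bar\xi_q\xi_rv_{qr}\Big\|^p\le4^p\,\mathbb E\Big\|\sum_{q,r}\bar\xi_q\xi'_rv_{qr}\Big\|^p.$$

**(P4) Noncommutative Khintchine inequality** (Lust-Piquard and Pisier; see [17]). For $p\ge2$,
$$\Big(\mathbb E\Big\|\sum_q\xi_qB_q\Big\|_{S_p}^p\Big)^{1/p}\le C\sqrt p\,\max\Big\{\Big\|\Big(\sum_qB_q^*B_q\Big)^{1/2}\Big\|_{S_p},\Big\|\Big(\sum_qB_qB_q^*\Big)^{1/2}\Big\|_{S_p}\Big\}.$$

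**(P5) Matrix Chernoff inequality** [20, Theorem 5.1.1]. Let $Y_j$ be independent positive semidefinite operators of norm at most $R$ on a space of dimension at most $n$. For $\theta>0$,
$$\mathbb E\Big\|\sum Y_j\Big\|\le e^\theta\Big\|\sum\mathbb EY_j\Big\|+RL/\theta.$$

**(P6) Concentration.** If $f:\mathbb T^k\to\mathbb R$ is $a$-Lipschitz for the Euclidean distance, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-ct^2/a^2}$. This follows from Gaussian concentration, since a Steinhaus variable is a Lipschitz image of a Gaussian one.

**Theorem 3.2** (Krahmer, Mendelson, Rauhut [12, Theorem 3.1 and (2.1)]). *Let $\mathcal K$ be a bounded set of matrices with covering numbers $\mathcal N(u)$ in the operator norm. Put*
$$\Delta=\sup_{K\in\mathcal K}\|K\|_F,\qquad\gamma=\sup_{K\in\mathcal K}\|K\|+\int_0^\infty\sqrt{\log\mathcal N(u)}\,du.$$
*Then $\mathbb E\sup_{K\in\mathcal K}\big|\|K\omega\|_2^2-\|K\|_F^2\big|\le C\gamma(\gamma+\Delta)$.*

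A *$p$-random subset* contains each element independently with probability $p$.

**Theorem 3.3** (Park, Pham [14]). *Let $\mathcal F$ be a nontrivial increasing family of subsets of a set with at most $N$ elements. Suppose that a $p$-random subset belongs to $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*
$$\sum_{U\in\mathcal G}\Big(\frac p{C\log N}\Big)^{|U|}\le\frac12.$$

## 4 Random matrices

### 4.1 Matrix series

Call matrices $B_1,\dots,B_n$ of a common size a *$b$-family* if
$$\sum_qB_q^*B_q\preceq I,\qquad\sum_qB_qB_q^*\preceq bI,\qquad\Big\|\sum_qz_qB_q\Big\|_F^2\le b\|z\|_2^2\quad(z\in\mathbb C^n). \tag{2}$$
The third condition bounds the covariance parameter of Bandeira, Boedihardjo and van Handel [2]. The next proof is a self-bounding argument in the manner of Rudelson [17], applied to the whole class of $b$-families at once.

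**Lemma 4.1.** *Let $(B_q)$ be a $b$-family of matrices with $d$ columns, and let $X=\sum_q\xi_qB_q$. For random $d\times d$ matrices write $[Y]_p=(d^{-1}\mathbb E\|Y\|_{S_p}^p)^{1/p}$. For $p\ge2$, with an absolute constant $C$,*
$$[X^*X]_p\le C(1+pb),\qquad\Big[\sum_qB_q^*XX^*B_q\Big]_p\le Cb(1+pb),$$
$$\Big[X^*X-\sum_qB_q^*B_q\Big]_p\le C\sqrt{pb(1+pb)}.$$

*Proof.* Let $\Phi$ be the supremum of $[X^*X]_p$ over all $b$-families with $n$ members, $d$ columns and any number of rows. It is finite because $\|X\|^2\le n$.

Let $\tilde B_r$ be obtained by stacking the blocks $b^{-1/2}B_r^*B_q$, $q=1,\dots,n$, vertically. We claim that $(\tilde B_r)$ is again a $b$-family. The first condition holds because
$$\sum_r\tilde B_r^*\tilde B_r=b^{-1}\sum_qB_q^*\Big(\sum_rB_rB_r^*\Big)B_q\preceq I.$$
For the third, put $Z=\sum_r\bar z_rB_r$. Then
$$\Big\|\sum_rz_r\tilde B_r\Big\|_F^2=b^{-1}\sum_q\|Z^*B_q\|_F^2\le\|Z\|_F^2\le b\|z\|_2^2.$$
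For the second, let $w=(w_q)$ with $w_q\in\mathbb C^d$, and put $Y_i=\sum_qB_qe_iw_q^*$, where $e_i$ is the $i$-th unit vector. The $i$-th entry of $\tilde B_r^*w$ is $b^{-1/2}\operatorname{tr}(B_rY_i^*)$. The adjoint form of the third condition in (2) is $\sum_r|\operatorname{tr}(B_rY^*)|^2\le b\|Y\|_F^2$. Therefore
$$\sum_r\|\tilde B_r^*w\|_2^2\le\sum_i\|Y_i\|_F^2=\sum_{j=1}^d\Big\|\sum_q\overline{w_q(j)}B_q\Big\|_F^2\le b\|w\|_2^2.$$
This proves the claim.

The series $\tilde X=\sum_r\bar\xi_r\tilde B_r$ satisfies $b\tilde X^*\tilde X=\sum_qB_q^*XX^*B_q$. Hence
$$\Big[\sum_qB_q^*XX^*B_q\Big]_p\le b\Phi.$$
Also $\sum_qX^*B_qB_q^*X\preceq bX^*X$. Apply (P3), and then apply (P4) conditionally on $\xi$ to $\sum_q\xi'_qX^*B_q$. Since $[Y^{1/2}]_p\le[Y]_p^{1/2}$ for $Y\succeq0$, we obtain
$$\Big[X^*X-\sum_qB_q^*B_q\Big]_p\le C\sqrt{pb\Phi}.$$
Taking the supremum gives $\Phi\le1+C\sqrt{pb\Phi}$. Thus $\Phi\le C(1+pb)$, and all three bounds follow. $\square$

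### 4.2 Uniform estimates on an $\ell_1$-ball

Set
$$s=n/L^5,\qquad T=\{v\in\mathbb C^N:\|v\|_2\le1,\ \|v\|_1\le\sqrt s\}.$$
The following covering argument is the one used in [12].

**Lemma 4.2.** *Let $K_1,\dots,K_N$ have $n$ columns, at most $n$ rows, and norm at most $R/\sqrt n$. Put $K(v)=\sum_\nu v_\nu K_\nu$ and $\Delta=\sup_T\|K(v)\|_F$. Then*
$$\mathbb E\sup_{v\in T}\big|\|K(v)\omega\|_2^2-\|K(v)\|_F^2\big|\le CRL^{-1/2}\big(RL^{-1/2}+\Delta\big).$$

*Proof.* By homogeneity assume $R\sqrt{s/n}=1$, so that $RL^{-1/2}=L^2$. Each $K(v)$, $v\in T$, has norm at most one and lies in the convex hull of the $4N$ matrices $\pm\sqrt{2s}K_\nu$, $\pm i\sqrt{2s}K_\nu$.

Following Maurey, average $m$ independent samples from such a convex combination. By symmetrization and (P4) with $p=L$, the expected error is at most $C\sqrt{L/m}$. There are at most $(4N)^m$ possible averages, so $\log\mathcal N(u)\le CL^2/u^2$. Comparing volumes also gives $\log\mathcal N(u)\le2N\log(1+2/u)$.

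Use the second bound for $u\le1/n$ and the first for $1/n\le u\le1$. Then $\gamma\le CL^2$ in Theorem 3.2. $\square$

### 4.3 Quadratic forms

A quadratic form $\omega^*Q\omega$ generally has only exponential tails. We show that it has the exact Gaussian tail exponent if $Q^2$ is small in a suitable sense and $\|Q\omega\|_2$ is typical. For $Q\in\mathbb C^{n\times n}$ with Euclidean row norms $r_q$ and column norms $c_q$, put
$$\eta(Q)=|\operatorname{tr}Q^2|^2+\|Q^2\|_F^2+\sum_q|Q_{qq}|^2+\sum_qr_q^2c_q^2.$$

**Lemma 4.3.** *Fix $\delta\in(0,1)$. Suppose $\|Q\|_F\le1$, $\operatorname{tr}Q=0$ and $\eta(Q)\le L^{-32}$. For integers $1\le p\le2L$,*
$$\mathbb P\Big(\operatorname{Re}\omega^*Q\omega>\sqrt{(1+3\delta)p}+1\ \text{ and }\ \|Q\omega\|_2^2\le1+\delta\Big)\le CL^2e^{-p}.$$

*Proof.* Put $\theta=L^{-8}$. Call a polynomial *negligible* if its degree is at most four and its $L^2$-norm is at most $C\theta$. By (P2) with exponent $L^2$, the modulus of a negligible polynomial exceeds $L^{-3}$ with probability at most $e^{-L^2}$.

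*Step 1: separating the large rows.* Let $J=\{q:r_q>\theta\}$. Then $\sum_{q\in J}c_q^2\le\theta^2$. Obtain $Q'$ from $Q$ by setting the diagonal and the columns in $J$ to zero. Then $\|Q-Q'\|_F\le2\theta$ and $\operatorname{tr}(Q-Q')=0$. Hence $\omega^*(Q-Q')\omega$ and $\|(Q-Q')\omega\|_2^2$ are negligible.

Let $P$ be the coordinate projection onto $J^c$, and put $B=PQ'$. This matrix has zero diagonal and rows of norm at most $\theta$. Since $Q'P=Q'$, we have $B^2=PQ'^2$ and $\operatorname{tr}B^2=\operatorname{tr}Q'^2$. As $\|Q'^2-Q^2\|_{S_1}\le4\theta$,
$$|\operatorname{tr}B^2|\le5\theta,\qquad\|B^2\|_F\le5\theta. \tag{3}$$

*Step 2: integration by parts.* We argue as in Stein's method. Put $X=\operatorname{Re}\omega^*B\omega$ and $V=\|B\omega\|_2^2$. Let $\partial_q$ denote differentiation with respect to $\arg\omega_q$, and define
$$u_q=\operatorname{Im}\big(\bar\omega_q(B\omega)_q\big),\qquad\mathcal D=\sum_qu_q\partial_q.$$
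Since $\sum_q\partial_qu_q=-X$, every smooth $\phi$ satisfies $\mathbb E[X\phi]=\mathbb E[\mathcal D\phi]$.

For Hermitian $F$ we have $\partial_q(\omega^*F\omega)=2\operatorname{Im}(\bar\omega_q(F\omega)_q)$, and so
$$\mathcal D(\omega^*F\omega)=\operatorname{Re}\omega^*FB\omega-\operatorname{Re}\sum_{q,r,t}B_{qr}F_{qt}\,\bar\omega_q^2\omega_r\omega_t.$$
In the last sum $r\ne q$, so each monomial determines $q$ and the unordered pair $\{r,t\}$. The second moment of that sum is therefore at most $2\theta^2\|F\|_F^2$. Taking $F=(B+B^*)/2$ and $F=B^*B$, and using (3), we find
$$\mathcal DX=V/2+e_1,\qquad\mathcal DV=e_2,$$
where $e_1$ and $e_2$ are negligible.

Let $R=X/\sqrt{V+\delta}$ and $m_j=\mathbb ER^{2j}$. The choice $\phi=X^{2j-1}(V+\delta)^{-j}$ gives
$$m_j=(2j-1)\,\mathbb E\Big[R^{2j-2}\frac{V/2+e_1}{V+\delta}\Big]-j\,\mathbb E\Big[R^{2j}\frac{e_2}{V+\delta}\Big].$$
Let $1\le j\le2L$. By $|R|\le|X|/\sqrt\delta$, Hölder's inequality and (P2), the event $\max(|e_1|,|e_2|)>L^{-3}$ contributes at most $(CL)^{CL}e^{-L^2/2}\le1/4$. Outside this event, the first fraction is at most $1/2$ and $j|e_2|/(V+\delta)\le1/(4j)$. Consequently
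$$\Big(1-\frac1{4j}\Big)m_j\le\Big(j-\frac12\Big)m_{j-1}+\frac14.$$
By induction, $m_j\le j!$ for $j\le2L$.

*Step 3: restoring the large rows.* Neither $Q'\omega$ nor $R$ depends on $\omega_J$. Put
$$V'=\sum_{q\in J}|(Q'\omega)_q|^2,\qquad R'=V'^{-1/2}\operatorname{Re}\sum_{q\in J}\bar\omega_q(Q'\omega)_q,$$
with $R'=0$ if $V'=0$. By (P1), $\mathbb E[R'^{2j}\mid\omega_{J^c}]\le j!$. The binomial theorem now gives $\mathbb E(R^2+R'^2)^p\le(p+1)!$, so
$$\mathbb P(R^2+R'^2>p)\le(p+1)!\,p^{-p}\le Cp^2e^{-p}.$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Re}\omega^*Q'\omega=R\sqrt{V+\delta}+R'\sqrt{V'}\le\sqrt{R^2+R'^2}\,\sqrt{\|Q'\omega\|_2^2+\delta}.$$
Finally, by Step 1, outside an event of probability $2e^{-L^2}$ we have $|\omega^*(Q-Q')\omega|\le1$, and $\|Q\omega\|_2^2\le1+\delta$ implies $\|Q'\omega\|_2^2\le1+2\delta$. $\square$

### 4.4 Random sets of columns

Write $G^\circ$ for a matrix $G$ with its diagonal set to zero. The next lemma follows the method of Tropp [19] and Chrétien and Darses [7]. We keep the Chernoff parameters free.

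**Lemma 4.4.** *Let $Y$ have at most $n$ rows and at most $N$ columns $c_\nu$, with $\|c_\nu\|_2\le1$ and $|\langle c_\nu,c_{\nu'}\rangle|\le\kappa$ for $\nu\ne\nu'$. Let $S$ be a $p$-random set of columns, and put $b=p\|Y\|^2$. For all $\theta,\theta'>0$,*
$$\mathbb E\|(Y_S^*Y_S)^\circ\|^2\le16\Big(e^{\theta'}b\big(e^\theta b+L/\theta\big)+pN\kappa^2L/\theta'\Big).$$

*Proof.* A uniformly random set $J$ of columns satisfies $\nu\in J$, $\nu'\notin J$ with probability $1/4$ if $\nu\ne\nu'$. By Jensen's inequality, the left side is at most $16\max_J\mathbb E\|Y_{S\cap J}^*Y_{S\setminus J}\|^2$.

Fix $J$ and put $Z=Y_{S\cap J}$. By (P5), $\mathbb E\|Z\|^2\le e^\theta b+L/\theta$. Conditionally on $S\cap J$, apply (P5) to $\sum_{\nu\in S\setminus J}Z^*c_\nu c_\nu^*Z$ on the range of $Z^*$. The summands have norm at most $\kappa^2|S\cap J|$, and the expected sum has norm at most $b\|Z\|^2$. Taking expectations proves the lemma. $\square$

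## 5 Time-frequency shift dictionaries

The matrices $n^{-1/2}\pi(\lambda)$ form an orthonormal basis of $\mathbb C^{n\times n}$, and
$$\sum_\lambda|\operatorname{tr}(\pi(\lambda)^*B)|^2=n\|B\|_F^2,\qquad\sum_\lambda\pi(\lambda)B\pi(\lambda)^*=n(\operatorname{tr}B)I. \tag{4}$$
In particular $AA^*=nI$. The product $\pi(\lambda)\pi(\nu)$ is a unimodular multiple of $\pi(\lambda+\nu)$. Moreover $\pi(\lambda)\pi(\nu)=\chi_\nu(\lambda)\pi(\nu)\pi(\lambda)$, where $\chi_\nu$ runs through all characters of $\mathbb Z_n^2$. For $h=h^R$, (P2) gives
$$\|\langle a_\lambda,a_\nu\rangle\|_{L^p}\le p/\sqrt n\qquad(\lambda\ne\nu,\ p\ge2). \tag{5}$$

In Sections 5.1–5.3 the window is $h^R$, and $\Lambda$ is an arbitrary fixed set of size $k\le n/L$. We put $H=I-A_\Lambda^*A_\Lambda$.

### 5.1 Conditioning on an arbitrary support

Write $A_\Lambda=\sum_q\omega_qB_q$, where $B_q$ has the columns $n^{-1/2}\pi(\lambda)e_q$, $\lambda\in\Lambda$. Then
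$$\sum_qB_q^*B_q=I,\qquad\sum_qB_qB_q^*=\frac knI,\qquad\Big\|\sum_qz_qB_q\Big\|_F^2=\frac kn\|z\|_2^2.$$
So $(B_q)$ is a $1/L$-family. Lemma 4.1 with $p=3L$ and Markov's inequality give an absolute constant $C_0\ge1$ such that
$$\mathbb P(\|A_\Lambda\|>C_0)\le n^{-2},\qquad\mathbb P\Big(\Big\|\sum_qB_q^*A_\Lambda A_\Lambda^*B_q\Big\|>\frac{C_0}L\Big)\le n^{-2}. \tag{6}$$
For fixed $j\ge1$, the choices $p=3L$ and $p=2j$ also give
$$\mathbb E\|A_\Lambda\|^{2j}\le C_j,\qquad\mathbb E\operatorname{tr}H^{2j}\le C_jkL^{-j}. \tag{7}$$

The lower bound for $A_\Lambda$ in [15, Theorem 3.1] comes from $\|H\|<1$ and needs $k\log k<n/(4e)$. To reach $k=n/L$, we remove the small singular values by successive small perturbations of the window.

**Proposition 5.1.** *There is an absolute constant $\tau>0$ such that $A_\Lambda^*A_\Lambda\succeq\tau^2I$ with probability at least $1-C/n$.*

*Proof.* Write $X=A_\Lambda$, and let $m(t)$ be the expected number of eigenvalues of $X^*X$ below $t^2$. Fix $t\in(0,1]$ and set $a=t/(32C_0^2)$ and $t'=a/8$. We claim that, with an absolute $c>0$,
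$$m(t')\le n^{-c}m(t)+2/n\qquad\text{for }n\ge n_0(t). \tag{8}$$
Starting from $m(1)\le n$, we apply (8) $\lceil2/c\rceil$ times and get $m(\tau)\le C/n$, which proves the proposition.

To prove (8), take an independent Rademacher vector $\xi$ and put
$$G=\sum_qi\xi_q\omega_qB_q,\qquad X'=\sqrt{1-a^2}\,X+aG.$$
Both $G$ and $X'$ have the distribution of $X$, because $i\xi_q$ and $\sqrt{1-a^2}+ia\xi_q$ are unimodular.

Condition on an $\omega$ outside the second event in (6). Let $V$ be the spectral subspace of $X^*X$ for $[0,t^2)$, and let $P$ be the spectral projection of $XX^*$ for $[0,t'^2]$. Then $\|PX\|\le t'$ and $I-P\preceq XX^*/t'^2$. Therefore
$$\sum_qB_q^*PB_q\succeq\Big(1-\frac{C_0}{Lt'^2}\Big)I\succeq\frac12I.$$
The restrictions $i\omega_qPB_q|_V$ form a $1/L$-family. Let $r$ be the number of eigenvalues of $Z=(PG|_V)^*(PG|_V)$ below $1/4$. By the min-max principle, $Z-\mathbb E_\xi Z$ has at least $r$ eigenvalues below $-1/4$. Lemma 4.1 with $p=cL$, for a small absolute $c$, gives
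$$\mathbb E_\xi r\le\big(4C\sqrt{c(1+c)}\big)^p\dim V\le n^{-c}\dim V.$$

There is a subspace $V'\subset V$ of codimension $r$ on which $\|PGv\|_2\ge\|v\|_2/2$. Suppose $\|G\|\le C_0$, and let $v=v_0+v_1\in V'\oplus V^\perp$ be a unit vector. If $\|v_1\|_2\ge1/(8C_0)$, then
$$\|X'v\|_2\ge\frac t{16C_0}-aC_0=aC_0\ge t'.$$
Otherwise $\|v_0\|_2\ge7/8$, and
$$\|X'v\|_2\ge\|PX'v\|_2\ge a\Big(\frac7{16}-\frac18\Big)-t'\ge t'.$$
Thus $X'^*X'$ has at most $r$ eigenvalues below $t'^2$. By (6), the two excluded events contribute at most $2k/n^2$ to $m(t')$. This proves (8). $\square$

We extend this bound to vectors that are not supported on $\Lambda$. The result plays the role of the weak restricted isometry property in [3].

**Proposition 5.2.** *With high probability, $A_\Lambda$ is injective and every $v\in\mathbb C^N$ satisfies*
$$\|v\|_2\le C\|Av\|_2+\|v_{\Lambda^c}\|_1/\sqrt s.$$

*Proof.* Lemma 4.2 with $K_\nu=n^{-1/2}\pi(\nu)$ gives
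$$\mathbb E\sup_{u\in T}\big|\|Au\|_2^2-\|u\|_2^2\big|\le CL^{-1/2}. \tag{9}$$

Let $T_0=\{u\in T:u_\Lambda=0\}$. For $u\in T_0$, the entries $n^{-1}\omega^*\pi(\lambda)^*\Gamma_u\omega$ of $A_\Lambda^*Au$ are quadratic forms of trace zero. By (P3), at the cost of a factor four we may replace $A_\Lambda^*Au$ by $A_\Lambda(h')^*A(h)u$, where $h'=\omega'/\sqrt n$ is an independent window.

This vector equals $K(u)\overline{\omega'}$, where $K_\nu$ has the rows $n^{-1/2}(\pi(\lambda)^*\pi(\nu)h)^T$, $\lambda\in\Lambda$. The commutation relations give
$$\|K_\nu\|=\|A_{-\Lambda}\|/\sqrt n,\qquad\|K(u)\|_F=\sqrt{k/n}\,\|Au\|_2.$$
Apply Lemma 4.2 conditionally on $h$. Together with (9), and with (7) for the set $-\Lambda$, this gives
$$\mathbb E\sup_{u\in T_0}\|A_\Lambda^*Au\|_2\le CL^{-1/2}\,\mathbb E\Big(\|A_{-\Lambda}\|+\sup_{u\in T}\|Au\|_2\Big)\le CL^{-1/2}. \tag{10}$$

With high probability, the suprema in (9) and (10) are at most $L^{-1/4}$ and the singular values of $A_\Lambda$ lie in $[\tau,C_0]$. Given $v$, let $u$ be $v$ with its entries on $\Lambda$ set to zero, and put $\rho=\|u\|_2+\|u\|_1/\sqrt s$. Then $u\in\rho T_0$. From $A_\Lambda^*A_\Lambda v_\Lambda=A_\Lambda^*Av-A_\Lambda^*Au$ we get
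$$\|v_\Lambda\|_2\le C\|Av\|_2+CL^{-1/4}\rho.$$
Also
$$\|u\|_2\le\|Au\|_2+L^{-1/8}\rho\le\|Av\|_2+C_0\|v_\Lambda\|_2+L^{-1/8}\rho.$$
Hence $\|v\|_2\le C\|Av\|_2+CL^{-1/8}(\|v\|_2+\|u\|_1/\sqrt s)$, and the claim follows for large $n$. $\square$

### 5.2 An approximate dual vector

The dual vector will depend on the window. The next lemma controls this dependence wherever constant factors are harmless.

**Lemma 5.3.** *Let $y$ be a $\mathbb C^n$-valued polynomial of degree at most $d$ in $\omega,\bar\omega$. Then $A^*y=f+g$, where $f$ and $g$ are polynomials of degree at most $d+1$ with*
$$\mathbb E\|f\|_\infty^2\le C_d\frac Ln\,\mathbb E\|y\|_2^2,\qquad\mathbb E\|g\|_2^2\le d\,\mathbb E\|y\|_2^2.$$

*Proof.* Let $\mathbb E_q$ denote integration over $\omega_q$. Put $f_\nu=\sum_q\bar h_q(\pi(\nu)^*\mathbb E_qy)_q$ and $g=A^*y-f$. Write $y=\sum_{|U|\le d}y_U$, where $y_U$ collects the Fourier monomials that depend on exactly the variables in $U$. These parts are orthogonal in $L^2$.

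We have $g_\nu=\operatorname{tr}(\pi(\nu)^*Y)$, where $Y$ has the columns $\bar h_q(y-\mathbb E_qy)$. By (4),
$$\mathbb E\|g\|_2^2=\sum_q\mathbb E\|y-\mathbb E_qy\|_2^2=\sum_U|U|\,\mathbb E\|y_U\|_2^2\le d\,\mathbb E\|y\|_2^2.$$

Let $J$ be a $1/2$-random subset of $\mathbb Z_n$, and put $y^J=\sum_{U\cap J=\emptyset}2^{|U|+1}y_U$. Then
$$f_\nu=\mathbb E_J\sum_{q\in J}\bar h_q(\pi(\nu)^*y^J)_q.$$
For fixed $J$, the vector $y^J$ is independent of $\omega_J$. By (P1), the maximum modulus of these $N$ sums has second moment at most $C(L/n)\,\mathbb E\|y^J\|_2^2$. Since $\mathbb E\|y^J\|_2^2\le4^{d+1}\mathbb E\|y\|_2^2$, Jensen's inequality completes the proof. $\square$

**Proposition 5.4.** *Let $k\le(1-\varepsilon)n/L$ and fix $\sigma\in\mathbb T^\Lambda$. There is $\delta=\delta(\varepsilon)>0$ such that, with high probability, the vector $y=\sum_{j=0}^4A_\Lambda H^j\sigma$ satisfies $A^*y=z+e$ with*
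$$z_\Lambda=\sigma,\qquad\|z_{\Lambda^c}\|_\infty\le1-2\delta,\qquad\|e\|_2\le\delta\sqrt s.$$

This $y$ is a truncated Neumann series for the least squares dual vector, as in [4, 15].

*Proof.* Choose $\delta\in(0,1/20)$ so small that
$$\frac{\sqrt{(1-\varepsilon)(1+\delta)(1+3\delta)}}{1-\delta}<1-10\delta. \tag{11}$$
Write $y_j=A_\Lambda H^j\sigma$ and
$$d_t(w)=\Big(\sum_{\nu\notin\Lambda}(|w_\nu|-t)_+^2\Big)^{1/2}.$$
This is the Euclidean distance from $w$ to $\{z:\|z_{\Lambda^c}\|_\infty\le t\}$, so $d_{t+t'}(w+w')\le d_t(w)+d_{t'}(w')$. Since $A_\Lambda^*y=\sigma-H^5\sigma$, it suffices to show that, with high probability, each of
$$\|H^5\sigma\|_2^2,\qquad d_{2\delta}(A^*y_j)^2\quad(1\le j\le4),\qquad d_{1-10\delta}(A^*y_0)^2$$
is $o(s)$. By Markov's inequality, any nonnegative quantity with expectation $O(n/L^6)$ has this property.

*Step 1: second moments.* Replacing $h$ by $\pi(\nu')h$ preserves its distribution. It changes $A^*A$ into $D^*A^*AD$, where $D=\operatorname{diag}(\chi_{\nu'})$. On $\|H^j\sigma\|_2$, $\|y_j\|_2$ and $|\langle y_j,a_\nu\rangle|$, this has the same effect as replacing $\sigma$ by $D\sigma$. The average of $(D\sigma)(D\sigma)^*$ over $\nu'$ is the identity on $\mathbb C^\Lambda$. Hence (7) gives, for $1\le j\le5$,
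$$\mathbb E\|H^j\sigma\|_2^2=\mathbb E\operatorname{tr}H^{2j}\le CkL^{-j},\qquad\mathbb E\|y_j\|_2^2=\mathbb E\operatorname{tr}(H^{2j}-H^{2j+1})\le CkL^{-j}. \tag{12}$$
For $\nu\notin\Lambda$, (5) and (7) give in the same way
$$\mathbb E|\langle y_j,a_\nu\rangle|^2=\mathbb E\|H^jA_\Lambda^*a_\nu\|_2^2\le\big(\mathbb E\|H\|^{4j}\big)^{1/2}\sum_{\lambda\in\Lambda}\|\langle a_\nu,a_\lambda\rangle\|_{L^4}^2\le\frac CL. \tag{13}$$
By (12), $\mathbb E\|H^5\sigma\|_2^2\le Cn/L^6$. Also $\|y_0\|_2^2=k-\langle H\sigma,\sigma\rangle\le(1+\delta)k$ with high probability.

*Step 2: the terms $1\le j\le4$.* Split $A^*y_j=f+g$ by Lemma 5.3. Then $\mathbb E\|f\|_\infty^2\le C/L$, so $\|f\|_\infty\le\delta$ with high probability. Moreover $\mathbb E\|g\|_2^2\le Cn/L^2$, and (13) shows that $\mathbb E|g_\nu|^2\le C/L$ for $\nu\notin\Lambda$. By (P2),
$$\mathbb E\,d_\delta(g)^2\le\delta^{-8}\sum_{\nu\notin\Lambda}\mathbb E|g_\nu|^{10}\le CL^{-4}\,\mathbb E\|g\|_2^2\le Cn/L^6.$$

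*Step 3: the leading term.* Extend $\sigma$ by zero, and put $Q_\nu=(nk)^{-1/2}\pi(\nu)^*\Gamma_\sigma$. Then $\|Q_\nu\|_F=1$, $\operatorname{tr}Q_\nu=0$ for $\nu\notin\Lambda$, and
$$Z_\nu:=\langle y_0,a_\nu\rangle=\sqrt{k/n}\;\omega^*Q_\nu\omega,\qquad\|Q_\nu\omega\|_2^2=\|y_0\|_2^2/k.$$
Thus $\|Z_\nu\|_{L^p}\le pL^{-1/2}$ for $\nu\notin\Lambda$ and $p\ge2$. Taking $p=3L$ shows that $\max_{\nu\notin\Lambda}|Z_\nu|\le L$ with high probability.

We next bound $\sum_\nu\eta(Q_\nu)$. By (4), $\sum_\nu\|Q_\nu^2\|_F^2=n$. Multiplication by $\pi(\nu)^*$ shifts the rows cyclically and changes their phases. So each of the last two terms of $\eta(Q_\nu)$ also sums to $n$. Finally,
$$|\operatorname{tr}Q_\nu^2|\le k^{-1}\#\{(\lambda,\lambda')\in\Lambda^2:\lambda+\lambda'=2\nu\}\le1.$$
Each pair is counted for at most four values of $\nu$, so $\sum_\nu|\operatorname{tr}Q_\nu^2|^2\le4k$. Altogether $\sum_\nu\eta(Q_\nu)\le4n$.

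Hence at most $4nL^{32}$ indices $\nu\notin\Lambda$ have $\eta(Q_\nu)>L^{-32}$. Each contributes at most $C\,\mathbb E|Z_\nu|^{76}\le CL^{-38}$ to $\mathbb E\,d_{1-10\delta}(A^*y_0)^2$. Their total contribution is $O(n/L^6)$.

For the other $\nu\notin\Lambda$, fix $m\ge 3$ with $\cos(\pi/m)\ge1-\delta$. Apply Lemma 4.3 with $p=\lceil(1+\delta)L\rceil$ to $\zeta Q_\nu$, for each $m$-th root of unity $\zeta$. By (11),
$$\mathbb P\big(|Z_\nu|>1-10\delta\ \text{ and }\ \|y_0\|_2^2\le(1+\delta)k\big)\le CL^2n^{-1-\delta}.$$
So, with high probability, at most $n^{1-\delta/2}$ of these indices have $|Z_\nu|>1-10\delta$. They contribute at most $L^2n^{1-\delta/2}=o(s)$. $\square$

### 5.3 Proof of Theorem 2.2(a)

We may assume $x\ne0$. Let $\Lambda$ be its support and $\sigma$ its vector of phases. With high probability, the conclusions of Propositions 5.2 and 5.4 both hold. Then every $v\in\ker A$ satisfies
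$$|\langle v,e\rangle|\le\delta\sqrt s\,\|v\|_2\le\delta\|v_{\Lambda^c}\|_1,$$
and Lemma 3.1 applies. $\square$

**Remark 5.5.** Suppose the data contain an error of norm at most $\rho$, and let $x+v$ minimize the $\ell_1$-norm among the vectors that fit the data within $\rho$. Then $\|Av\|_2\le2\rho$. With high probability $\|y\|_2\le C\sqrt k$ by (6), and so
$$\|v_{\Lambda^c}\|_1\le|\langle v_\Lambda,\sigma\rangle|\le C\sqrt k\,\rho+(1-2\delta)\|v_{\Lambda^c}\|_1+\delta\sqrt s\,\|v\|_2.$$
Proposition 5.2 then gives $\|v_{\Lambda^c}\|_1\le C\sqrt k\,\rho$ and $\|v\|_2\le C\rho\log^2n$.

### 5.4 Proof of Theorem 2.2(b)

Now $h=h^A$. We correct the least squares dual vector on the set where it is too large, an idea that goes back to Candès and Tao [5]. Their argument uses the restricted isometry property. We use Theorem 3.3 in its place.

Lemma 3.1 allows us to enlarge the support at random and to add independent phases. So we may assume $k=\lfloor(1-\varepsilon)n/L\rfloor$. Put $\beta=k/n$, and choose $\delta\in(0,1/4)$ with
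$$(1-\delta)^4(1-3\delta)^2\ge(1-\varepsilon)(1+\delta)(1+2\delta). \tag{14}$$
Let $W=A_\Lambda^*A_\Lambda$ and $Y=A_\Lambda^*A_{\Lambda^c}$. The columns $c_\nu$ of $Y$ satisfy $\|c_\nu\|_2^2\le k\mu^2=\beta$.

*Step 1: the support.* We claim that, with high probability,
$$\|W-I\|\le\delta,\qquad|\langle c_\nu,c_{\nu'}\rangle|\le C/\sqrt n\quad(\nu\ne\nu'). \tag{15}$$

For the first bound, apply Lemma 4.4 to $A$ with $p=2k/N$, $\kappa=n^{-1/2}$ and $\theta=\log L$. The right side is at most $C(e^{\theta'}/\log L+1/\theta')$, which tends to zero if $\theta'\to\infty$ slowly. With high probability the $p$-random set has at least $k$ elements, and we may take $\Lambda$ to be a uniformly chosen $k$-subset of it.

For the second bound, fix $\nu\ne\nu'$. The numbers $\langle a_\nu,a_\lambda\rangle\langle a_\lambda,a_{\nu'}\rangle\mathbf 1_{\lambda\notin\{\nu,\nu'\}}$ have modulus at most $1/n$. By (4), their sum over all $\lambda$ is $(n-2)\langle a_\nu,a_{\nu'}\rangle$. Hoeffding's inequality for sampling without replacement bounds the modulus of their sum over $\Lambda$ by $\beta/\sqrt n+C\sqrt{kL}/n$, except with probability $n^{-5}$. A union bound proves (15).

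Fix $\Lambda$ satisfying (15). Then $\|Y\|^2\le2n$, and only the Steinhaus vector $\sigma$ of phases remains random.

*Step 2: the violated constraints.* Put
$$z=Y^*W^{-1}\sigma,\qquad S(\sigma)=\{\nu\notin\Lambda:|z_\nu|>1-3\delta\}.$$
Call $U\subset\Lambda^c$ *regular* if $|U|\le n^{1-\delta/4}$ and $\|(Y_U^*Y_U)^\circ\|\le\delta\beta$. We show that $S(\sigma)$ is regular with high probability.

The irregular sets form an increasing family $\mathcal F$. Let $p_0=n^{-1-\delta/2}$. For a $p_0$-random set, Lemma 4.4 with $\theta=\theta'=1$ gives the bound $CLn^{-\delta/2}$, and the expected size is at most $n^{1-\delta/2}$. Such a set is therefore regular with high probability. Theorem 3.3 provides a family $\mathcal G$ with
$$\sum_{U\in\mathcal G}p_1^{|U|}\le\frac12,\qquad p_1=\frac{p_0}{CL}.$$
Its members are nonempty. We may discard those that are not contained in a minimal member of $\mathcal F$.

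Deleting one element from a minimal irregular set makes it regular. By (15), restoring that element increases the norm of the off-diagonal Gram matrix by at most $Cn^{-\delta/8}\le\delta\beta$. Thus
$$\|Y_U\|^2\le(1+2\delta)\beta\qquad(U\in\mathcal G).$$

Fix $m\ge3$ with $\cos(\pi/m)\ge1-\delta$. If $U\subset S(\sigma)$, then some vector $\zeta$ of $m$-th roots of unity satisfies
$$\operatorname{Re}\langle\sigma,W^{-1}Y_U\zeta\rangle\ge(1-\delta)(1-3\delta)|U|.$$
For $U\in\mathcal G$ we have $\|W^{-1}Y_U\zeta\|_2^2\le(1-\delta)^{-2}(1+2\delta)\beta|U|$. So (P1) and (14) give $\mathbb P(U\subset S(\sigma))\le(mn^{-1-\delta})^{|U|}$. Summing over $\mathcal G$,
$$\mathbb P(S(\sigma)\in\mathcal F)\le mn^{-1-\delta}/p_1\longrightarrow0.$$

*Step 3: the correction.* Let $\psi_\nu=(|z_\nu|-1+3\delta)_+\operatorname{sgn}z_\nu$, and put
$$y=A_\Lambda W^{-1}(\sigma+Y\psi)-A_{\Lambda^c}\psi.$$
Then $A_\Lambda^*y=\sigma$. For $\nu\notin\Lambda$ we have $\langle y,a_\nu\rangle=z_\nu-\psi_\nu+F_\nu$, where $|z_\nu-\psi_\nu|\le1-3\delta$ and
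$$F_\nu=\langle Y\psi,W^{-1}c_\nu\rangle-\sum_{\nu'\ne\nu}\psi_{\nu'}\langle a_{\nu'},a_\nu\rangle.$$

Let $\Omega$ be the set of $\sigma$ for which $S(\sigma)$ is regular. For $\sigma,\sigma'\in\Omega$, the set $U=S(\sigma)\cup S(\sigma')$ satisfies $\|Y_U\|^2\le4\beta$ and $|U|\le2n^{1-\delta/4}$. The vector $\psi(\sigma)-\psi(\sigma')$ is supported on $U$. Its norm is at most $C\sqrt\beta\,\|\sigma-\sigma'\|_2$, because soft thresholding is 1-Lipschitz. Consequently
$$|F_\nu(\sigma)-F_\nu(\sigma')|\le C\big(\beta+\sqrt{|U|/n}\big)\sqrt\beta\,\|\sigma-\sigma'\|_2\le CL^{-3/2}\|\sigma-\sigma'\|_2.$$

The set $\Omega$ is symmetric and $F_\nu$ is odd. Extend the real and imaginary parts of $F_\nu|_\Omega$ to $\mathbb T^\Lambda$ with the same Lipschitz constant, and take the odd parts of these extensions. They still agree with the original functions on $\Omega$, and they have mean zero. By (P6),
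$$\mathbb P\Big(\sigma\in\Omega,\ \max_\nu|F_\nu|>2\delta\Big)\le4Ne^{-cL^3}\longrightarrow0.$$
Hence $\|A_{\Lambda^c}^*y\|_\infty\le1-\delta$ with high probability. Lemma 3.1 applies with $e=0$ and with $\delta/2$ in place of $\delta$. $\square$

### 5.5 Proof of Theorem 2.3 and Corollary 2.4

Let $\sigma$ be the phase vector of $x$, restricted to a uniformly chosen subset of its support of size $\lceil(1+\varepsilon)n/L\rceil$. From now on $k$ denotes this size. It suffices to find $x'$ with
$$Ax'=A\sigma,\qquad\|x'\|_1<k. \tag{16}$$
Indeed, for small $a>0$ the vector $x+a(x'-\sigma)$ is then feasible in (1), and its norm is at most $\|x\|_1-ak+a\|x'\|_1<\|x\|_1$. We construct $x'$ from a stopped Riesz product.

Identify $(\zeta,\lambda)\in\mathbb T\times\mathbb Z_n^2$ with the vector $u=\zeta a_\lambda$, and let $du$ be the uniform probability measure. Write $u\sim v$ if the two indices $\lambda$ agree. Independent samples $X_1,\dots,X_k$ from $du$ have distinct indices with probability at least $1-k^2/N=1-o(1)$. We may therefore work with $A\sigma=\sum_jX_j$.

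Choose $\theta>0$ with $(1+\theta)^2\le(1+\varepsilon)(1-3\theta)$. Put $t=(1+\theta)n/k$, so that
$$D:=t^2k/n\le(1-3\theta)L.$$
Define $\phi_j(u)=2t\operatorname{Re}\langle X_j,u\rangle\mathbf 1_{X_j\not\sim u}$. These variables have mean zero, and $|\phi_j|\le2t\mu=o(1)$. Averaging over the phase and using $AA^*=nI$, we get
$$\int\phi_j(u)\,u\,du=t'X_j,\qquad\mathbb E\,\phi_j(u)\phi_j(v)=\kappa(u,v)\operatorname{Re}\langle u,v\rangle. \tag{17}$$
Here $t'=t(n-1)/N$, and $\kappa(u,v)$ equals $2t^2(n-1)/N$ if $u\sim v$ and $2t^2(n-2)/N$ otherwise. In particular $0\le\kappa\le2t^2/n$.

For each $u$, the products $\Pi_j(u)=\prod_{i\le j}(1+\phi_i(u))$ form a positive martingale. Let $\tau(u)$ be the first time it exceeds $R=n^{1-\theta}$, and set
$$\rho_j=\Pi_{\min(j,\tau)},\qquad g_j=\Pi_j\mathbf 1_{j<\tau}.$$
Then $\rho_j-\rho_{j-1}=g_{j-1}\phi_j$, $0\le g_j\le\rho_j\le2R$, and $\mathbb E\rho_j=1$.

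Stopping loses little mass. Taylor's formula gives $\mathbb E(1+\phi_j)^{1+\theta}\le1+\theta(1+\theta+o(1))t^2/n$. By optional stopping,
$$1-\mathbb Eg_j=\mathbb E\rho_j\mathbf 1_{\tau\le j}\le R^{-\theta}\,\mathbb E\Pi_k^{1+\theta}\le R^{-\theta}e^{\theta(1+\theta+o(1))D}\le n^{-\theta^2}. \tag{18}$$

If $u\not\sim v$, then (17) shows that $\mathbb E\rho_j(u)\rho_j(v)$ grows by a factor of at most $1+2t^2\mu/n$ in each step. Hence
$$\mathbb E\rho_j(u)\rho_j(v)\le e^{2D\mu}\le1+3L^{-2}.$$
Together with (18), this gives $\mathbb E(g_j(u)-1)(g_j(v)-1)\le4L^{-2}$. The pairs with $u\sim v$ have measure $1/N$, and for them both expectations are at most $3R$. It follows that $\int\rho_k\,du$ has mean one and variance at most $3L^{-2}+3R/N=o(1)$.

Since $\int u\,du=0$, (17) yields
$$\int\rho_k(u)\,u\,du=t'A\sigma+r,\qquad r=\sum_{j=1}^k\int(g_{j-1}(u)-1)\phi_j(u)\,u\,du.$$
The summands of $r$ are martingale differences, and $\iint|\langle u,v\rangle|^2du\,dv=1/n$. Therefore
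$$\begin{aligned}\mathbb E\|r\|_2^2&=\sum_j\iint\mathbb E\big[(g_{j-1}(u)-1)(g_{j-1}(v)-1)\big]\,\kappa(u,v)\,(\operatorname{Re}\langle u,v\rangle)^2\,du\,dv\\&\le2D\Big(\frac4{nL^2}+\frac{3R}N\Big)\le\frac C{nL}.\end{aligned}$$

Integrating over $\zeta$ for each $\lambda$ writes $\int\rho_k(u)u\,du$ as $Aw$ with $\|w\|_1\le\int\rho_k\,du$. Also $r=Aw'$ for $w'=A^*r/n$, and $\|w'\|_1\le\sqrt n\,\|r\|_2$. Thus, with high probability, $x'=(w-w')/t'$ satisfies $Ax'=A\sigma$ and
$$\|x'\|_1\le\frac{1+o(1)}{t'}=\frac{(1+o(1))\,k}{1+\theta}<k.$$
This is (16).

The coherence hypothesis holds for $h^A$. For $h^R$ it holds with high probability, by (5) with $p=5L$ and a union bound. This proves Theorem 2.3.

The first case of Corollary 2.4 is Theorem 2.2(a). In the second case, Theorem 2.3 shows that the probability of recovery, averaged over random $x$, tends to zero. So does its infimum. $\square$
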